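# Nonlinear Scaling Laws from Sparse Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the scaling exponents of ReLU networks on the sparse power-law data of Sous and Winer, in which feature $j$ is active with probability $j^{-1-\alpha_1}$. When the target is a random infinitely wide ReLU network of any depth, we find the optimal law over all architectures and training algorithms, including those that learn features. A power law exists if and only if $\alpha_1>0$. If amplitudes do not grow with rarity, the model and data exponents are then $\alpha_1$ and $\alpha_1/(1+\alpha_1)$, however fast the input covariance decays. The bottleneck is unseen *combinations* of familiar features. For $\alpha_1\le2$, ridge regression on random ReLU features attains both exponents. When the target is linear, we obtain the full phase diagram of the optimally trained ReLU random feature model. Its model-size exponent is discontinuous along a line, and on an open region the nonlinearity reverses the asymmetry predicted by linear theory. No Gaussian equivalence is assumed.

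## 1 Introduction

The test loss of a large network often falls as a power of its size $N$ and of its sample size $D$ [2, 3]. The two exponents $\alpha_N$ and $\alpha_D$ decide how a compute budget should be divided. Solvable linear models trace both to the covariance spectrum of the input and find them equal [4, 5].

Sous and Winer [1] showed that sparsity separates the exponents. In their linear model the covariance still fixes $\alpha_N$, but coordinates absent from the training set force $\alpha_D<\alpha_N$. Experiments with ReLU features led them to attribute the asymmetry to sparsity in nonlinear networks too. They left open the theory of nonlinear features, depth and feature learning.

We develop that theory at the level of exponents. The new ingredient is that a ReLU responds to combinations of features, and on sparse data these combinations obey a Zipf law of their own.

- For ReLU teachers of any depth, we find the optimal joint law among all learners (Theorem 3.1). Without sufficient sparsity there is no power law.
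- We show that ridge regression on a frozen ReLU layer attains this law over a wide parameter range (Theorem 3.2). There, depth and feature learning improve neither exponent.
- For the nonlinear model simulated in [1], we find the optimal exponents throughout the parameter plane (Theorem 4.1). The nonlinearity can create an asymmetry or reverse one (Corollary 4.2).
- We draw consequences for compute allocation and gradient descent (Sections 5 and 6).

**Related Work.** The closest work is [1], which treats linear features and a linear target. The exponent $\alpha/(1+\alpha)$ appears in Hutter's memorization model [6], and the pair $(\alpha,\alpha/(1+\alpha))$ in the quantization model of Michaud et al. [7]; see also [8, 9]. Those models postulate separate items that must each be learned. Here the teacher is continuous and its values on different inputs are strongly correlated, and we prove that no learner can use the correlations to improve the exponents.

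Paquette, Xiao and Zhu [10] prove that polynomial random features inherit the spectral exponent of Gaussian data, leaving ReLU and the test error open. Wortsman and Loureiro [11] study kernel regression on power-law Gaussian data. The random feature laws of [12] assume a feature spectrum and a concentration property.

Our proofs borrow several ideas: the nonlinear part of a feature acts as noise [13], leverage bounds control random features [14, 15], random tensors stay far from fixed subspaces [16], rank bounds the Bayes risk [17], and Hadamard powers bound Gram matrices from below [18].

## 2 Statement of Problem

### 2.1 Learning under Sparse Data

**Data.** We use the distribution $\mu$ of [1] in infinite ambient dimension. Set
$$b=\alpha_1+1,\qquad c=\frac{\alpha_2+1}{2},\qquad a=b+2c,\qquad \bar b=\max\{b,1\},$$
and assume $b>0$ and $a>1$. The coordinates of $x$ are independent, with
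$$\mathbb P(x_j=\pm r_j)=p_j/2,\qquad \mathbb P(x_j=0)=1-p_j,\qquad p_j=j^{-b},\quad r_j=j^{-c}.$$
Their variances are $\lambda_j=j^{-a}$. Thus $b$, $c$ and $a$ are the exponents of frequency, amplitude and covariance. Note that $x_1=\pm1$.

**Features.** For $u$ with i.i.d. standard Gaussian entries, let
$$\phi_u(x)=2\max\{u\cdot x,0\}=u\cdot x+\psi_u(x),\qquad \psi_u(x)=|u\cdot x|.$$
The random feature model is $V_N=\operatorname{span}\{\phi_{u^1},\dots,\phi_{u^N}\}$, with independent $u^i$.

**Teachers.** The *linear teacher* is $f(x)=w\cdot x$ with i.i.d. standard Gaussian $w_j$. The *ReLU teacher* of depth $H\ge1$ is a random infinitely wide network. That is, it is the centered Gaussian process with covariance $K_H$, where [19]
$$K_0(x,x')=x\cdot x',\qquad K_{H+1}=\tfrac12K_H+\tfrac12|x||x'|\,\omega\!\Big(\frac{K_H}{|x||x'|}\Big),$$
$$\omega(\rho)=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$

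The learner sees $D$ independent inputs $x^d$ with labels $f(x^d)$. Its loss is $\mathbb E\|f-\hat f\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu)$ and the expectation covers all randomness.

### 2.2 Main Goals

A *learner of size $N$* is a function class of pseudo-dimension at most $N$, chosen independently of the teacher and the sample, together with any rule for selecting $\hat f$ from it. This covers $V_N$. With $N=W^{1+o(1)}$, it also covers fully trained ReLU networks with $W$ weights and depth $W^{o(1)}$ [20], and any architecture stored in $W$ numbers of $W^{o(1)}$ bits each.

We study two quantities:

- $\ell^\star(N,D)$, the infimum of the loss on the ReLU teacher over all learners of size $N$;
- $\ell_{\rm RF}(N,D)$, the infimum of the loss on the linear teacher over all rules with output in $V_N$.

Below, $o(1)$ refers to $\min\{N,D\}\to\infty$ with $\alpha_1,\alpha_2,H$ fixed. The proofs are in the appendices.

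## 3 Scaling Asymptotics for Nonlinear Teachers

### 3.1 Prior Results: The Linear Model

For linear features, a linear teacher and $\alpha_1>0$, the exponents of [1] are $\alpha_N=a-1$ and $\alpha_D=(a-1)/b$. For $\alpha_1\le0$ both equal $a-1$. In either case, faster decay of the amplitudes gives steeper scaling.

### 3.2 A Two-Exponent Law for Every Learner

**Theorem 3.1 (Optimal Scaling).** *Fix any depth $H\ge1$. If $\alpha_1\le0$, then $\ell^\star(N,D)\ge\min\{N,D\}^{-o(1)}$. If $\alpha_1>0$, then*
$$\boxed{\ \ell^\star(N,D)=\big(N^{-\alpha_N}+D^{-\alpha_D}\big)^{1+o(1)},\quad \alpha_N=\min\{\alpha_1,\ \alpha_1+\alpha_2+1\},\quad \alpha_D=\frac{\alpha_N}{1+\alpha_1}.\ }$$

*Interpretation.* Suppose $\alpha_1>0$ and $\alpha_2\ge-1$. Then the amplitudes drop out, and the exponents satisfy the parameter-free relation $1/\alpha_D=1+1/\alpha_N$.

To see why, note that an input of probability $n^{-b}$ can contain one feature of index $n$, or $m$ features of index about $n^{1/m}$. There are about $n$ inputs of each kind. A single rare feature carries variance $n^{-2c}$. The kink of the ReLU gives each combination an independent component of variance at least of order $n^{-3c/m}$, and $m$ can be arbitrarily large. For $\alpha_2>-1$, unseen combinations therefore cost polynomially more than the unseen coordinates of [1].

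The upper bound in Theorem 3.1 uses a lookup table. A standard algorithm does as well. We give each neuron a Gaussian bias, since otherwise the odd part of the student is linear.

**Theorem 3.2 (Random Features Are Optimal).** *Let $0<\alpha_1\le2$, $\alpha_2\ge-1$ and $0<\epsilon<1$. Put $\tilde x=(1,x)$ and $f_\theta(x)=N^{-1/2}\sum_i\theta_i\phi_{u^i}(\tilde x)$. For the ReLU teacher of any depth, the minimizer of*
$$\frac1D\sum_{d}\big(f(x^d)-f_\theta(x^d)\big)^2+\kappa|\theta|^2,\qquad \kappa=\max\{N^{-b},D^{-1}\}^{1-\epsilon},$$
*has loss at most $\big(N^{-\alpha_1}+D^{-\alpha_1/(1+\alpha_1)}\big)^{1-\epsilon-o(1)}$.*

**Corollary 3.3 (Kernel Spectrum).** *For $\alpha_1>0$ and $H\ge1$, the $k$th eigenvalue of $K_H$ on $L^2(\mu)$ is $k^{-\min\{a,b\}+o(1)}$.*

With decaying amplitudes, a ReLU layer thus inherits the frequency exponent of sparse data and forgets its covariance exponent.

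## 4 Scaling Asymptotics for the Linear Teacher

We now turn to the model simulated in [1, Section 7]. Let $\mathcal A(N)=\mathbb E\operatorname{dist}^2(w\cdot x,V_N)$ be its loss with unlimited data.

**Theorem 4.1 (Phase Diagram).** *We have $\mathcal A(N)=N^{-\alpha_N+o(1)}$ and $\ell_{\rm RF}(N,D)=(N^{-\alpha_N}+D^{-\alpha_D})^{1+o(1)}$, where*
$$\boxed{\ \alpha_N=\begin{cases}\bar b\,(a-1)/a,&-1<\alpha_2<0,\\ a-1,&\text{otherwise,}\end{cases}\qquad \alpha_D=\frac{a-1}{\bar b}.\ }$$

*Interpretation.* The readout must build the target from the linear parts $u^i\cdot x$ while cancelling the even parts $\psi_{u^i}$. In the strip $-1<\alpha_2<0$, every neuron has its kink exposed by many feature combinations, and the cancellation consumes most of the width. Sparsity helps, because it concentrates the data on fewer combinations. For $\alpha_2\ge0$, a fraction $N^{-o(1)}$ of the neurons have their sign set by $x_1$ on nearly all inputs. These restore the linear exponent, so $\alpha_N$ jumps at $\alpha_2=0$.

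**Corollary 4.2 (Reversal of the Asymmetry).** *In Theorem 4.1, $\alpha_N<\alpha_D$ exactly when $-1<\alpha_2<0$ and $\alpha_1(1+\alpha_1)<1+\alpha_2$.*

Indeed, within the strip the second condition says $\bar b^2<a$. At $(\alpha_1,\alpha_2)=(0.2,-0.2)$, linear features give $(\alpha_N,\alpha_D)=(1,5/6)$, whereas ReLU features give $(3/5,5/6)$. For $\alpha_1\le0$ the linear model is symmetric, so there the asymmetry comes from the nonlinearity.

**Remark 4.3 (Measured Exponents).** At the point $(1,0.3)$ used in [1], Theorem 4.1 gives $(\alpha_N,\alpha_D)=(2.3,1.15)$. The width exponents $1.25$–$1.5$ fitted there for $N\le256$ are therefore not asymptotic. The strip formula evaluates to $1.39$ at that point. This suggests that it governs a transient regime, which we do not prove.

## 5 Compute-Optimal Scaling Laws

Take the proxy $C=ND\min\{N,D\}$ of [1], which is the cost of the direct solve in Theorem 3.2. Up to subpolynomial factors, reaching loss $\ell$ requires $N=\ell^{-1/\alpha_N}$ and $D=\ell^{-1/\alpha_D}$. In the range of Theorem 3.2 this gives
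$$N^*=C^{1/(\alpha_1+3)},\qquad D^*=C^{(\alpha_1+1)/(\alpha_1+3)},\qquad \ell=C^{-\alpha_1/(\alpha_1+3)}.$$
The data-heavy allocation of [1] survives, but the loss exponent now depends on the frequencies alone. For the linear teacher in the strip, $D^*=(N^*)^{\bar b^2/a}$. In the region of Corollary 4.2, width should grow faster than data.

## 6 Gradient Descent Trained to Completion

Gradient descent on the readout, started at zero with a stable step, converges to the minimum-norm least-squares solution. As $D\to\infty$ at fixed $N$, this predictor tends to the projection onto $V_N$. For the linear teacher its loss is $\mathcal A(N)$, so Theorem 4.1 gives its width exponent everywhere.

At infinite width the predictor is the kernel interpolant for $K_1$. For the depth-one ReLU teacher this is the posterior mean, so it attains the data exponent of Theorem 3.1. For the linear teacher we have the following.

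**Proposition 6.1 (Data Exponent at Infinite Width).** *For the linear teacher, the kernel interpolant has the optimal loss $D^{-(a-1)/\bar b+o(1)}$ in each of two cases:*

1. *$\alpha_1>0$ and $\alpha_2\le-1/(1+\alpha_1)$;*
2. *the parameters are arbitrary, and each example $(x,y)$ is augmented by $(-x,-y)$.*

## 7 Conclusion

For ReLU teachers, sparsity is what makes a scaling law possible, and with bounded amplitudes the feature frequencies determine its optimal exponents. For the linear teacher, the nonlinearity of the student has its own effect on the exponents, which can outweigh that of sparsity.

**Limitations.** We determine exponents only, and the subpolynomial factors may be large at practical sizes. Labels are noiseless, features are independent, and the ReLU teacher is infinitely wide. We do not know the full range in which Theorem 3.2 holds. For the linear teacher without augmentation, the data exponent of the minimum-norm interpolant remains open outside case 1 of Proposition 6.1, including at $(1,0.3)$.

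## Appendix A: Preliminaries

Put $\beta=\min\{a,\bar b\}$. Then $\beta=\bar b$ if $c\ge0$, while $c\le0$ forces $b>1$ and $\beta=a$. We write $x_{\le k}$, $x_{>k}$ and $x_B$ for coordinate restrictions. Constants in $\lesssim$ may depend on all fixed parameters. Those in the exponents $O(\epsilon)$ and $O(1/m)$ depend only on $b$ and $c$.

### A.1 Standard Tools

We use three published inequalities.

**(F1)** [21, Lemma 3.6] Let $v_1,\dots,v_n$ be i.i.d. in a separable Hilbert space, with squared norms at most $R$. With probability at least $1-\delta$,
$$\mathbb E\,v\otimes v\preceq \tfrac2n\textstyle\sum_i v_i\otimes v_i+CRn^{-1}\log(n/\delta)\,I.$$

**(F2)** [22, Theorem 4.6.1] An $n\times J$ matrix with independent centered isotropic sub-Gaussian rows has all singular values in $\sqrt n\pm C(\sqrt J+t)$, with probability at least $1-2e^{-t^2}$.

**(F3)** [23, Theorem 1.5] For fixed $n\times J$ matrices $A_i$ and independent signs $s_i$,
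$$\mathbb P\big(\|\textstyle\sum s_iA_i\|_{\rm op}\ge t\big)\le(n+J)e^{-t^2/2v},\qquad v=\max\big\{\|\sum A_iA_i^\top\|_{\rm op},\|\sum A_i^\top A_i\|_{\rm op}\big\}.$$

By Ky Fan's principle, every subspace $V\subset L^2(\mu)$ of dimension at most $n$ satisfies
$$\mathbb E_w\operatorname{dist}^2(w\cdot x,V)=\sum_j\operatorname{dist}^2(x_j,V)\ge\sum_{j>n}\lambda_j\asymp n^{1-a}.\tag{1}$$
For $c\ge0$ and $t\ge0$, independence gives
$$\mathbb E\,e^{t|x_{>k}|^2}\le\exp\Big(t\,e^{tr_{k+1}^2}\sum_{j>k}\lambda_j\Big).\tag{2}$$
In particular, $|x|$ then has all moments.

For standard Gaussians $G,G'$ with correlation $\rho$, we have $\omega(\rho)=\mathbb E|GG'|\ge\rho$. Since $\omega''=\frac2\pi(1-\rho^2)^{-1/2}$,
$$\omega(\rho)=\sum_{q\ge0}\omega_q\rho^{2q},\qquad \omega_q\asymp(1+q)^{-5/2}.\tag{3}$$
Induction gives $K_H(x,x)=|x|^2$ and $K_H(x,x')\ge x\cdot x'$. The Schur product theorem gives $K_{H+1}\succeq K_H/2$. Hence the ReLU teacher satisfies
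$$f(0)=0,\qquad \mathbb E(f(x)-f(x'))^2\le|x-x'|^2,\qquad K_H\succeq2^{-H}\,\mathbb E_u\,\phi_u\otimes\phi_u.\tag{4}$$
We use no other property of its covariance.

### A.2 Counting Patterns

If $b>1$, then $x$ almost surely has finitely many active coordinates. We call such an input a *pattern*, and define its *height* by $\Pi(x)=\prod_{j:x_j\ne0}j$.

**Lemma A.1.** *Let $b>1$.*

1. *For $s>1$, $\sum_x\Pi(x)^{-s}<\infty$. Hence at most $n^{1+o(1)}$ patterns have height at most $n$.*
2. *Each such pattern has $O(\log n/\log\log n)$ active coordinates and probability at least $n^{-b-o(1)}$.*
3. *$\mathbb E[|x|^2;\ \Pi(x)>n]\le n^{1-\beta+o(1)}$.*

*Proof.* The sum in part 1 is at most $\prod_j(1+2j^{-s})$. A pattern with $m$ active coordinates has height at least $m!$ and probability at least $2^{-m}\Pi(x)^{-b}\prod_{j\ge2}(1-p_j)$, which gives part 2. For $0<t<\beta-1$,
$$\mathbb E\,|x|^2\Pi(x)^t\le\sum_jj^{t-a}\prod_k(1+k^{t-b})<\infty.$$
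Markov's inequality gives part 3. ∎

### A.3 Feature Combinations

Let $c\ge0$. Fix an even $m\ge2$, take a large integer $L$, and put $n=\lceil L^{1/\min\{b,1\}}\rceil$. Split $B=\{n+1,\dots,n+mL\}$ into blocks $B_1,\dots,B_m$ of length $L$, and let
$$Y=\Big\{\sum_{t=1}^m r_{j_t}e_{j_t}:\ j_t\in B_t\Big\},\qquad |Y|=L^m.$$
On $B$ we have $p_j\asymp L^{-\bar b}$ and $\sum_{j\in B}p_j\le m$. Therefore
$$\mathbb P(x_B=y)\gtrsim L^{-\bar bm}\qquad(y\in Y).\tag{5}$$
Define $\chi_y=\prod_{j:y_j\ne0}u_j$ and, for $z\in\mathbb R$, the random vector $F_z=(|z+u\cdot y|)_{y\in Y}$.

**Lemma A.2.** *There is $\eta>0$, independent of $L$, such that for large $L$ and all $|z|\le\eta n^{-c}$:*

1. *$\mathbb E[\chi_yF_z(y)]$ has a sign independent of $z$ and magnitude $\gtrsim n^{-c}$.*
2. *$\mathbb E\,F_zF_z^\top\gtrsim n^{-2c}I$.*
3. *For each subspace $V\subset\mathbb R^Y$ of dimension at most $L^m/2$, we have $\operatorname{dist}^2(F_z,V)\gtrsim n^{-2c}L^m$ with probability at least $1-e^{-\eta L}$.*

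*Proof.* Let $\gamma$ be the standard Gaussian density. Since $\partial_z^2\,\mathbb E|z+sG|=2\gamma(z/s)/s$, Gaussian integration by parts gives
$$\mathbb E[\chi_yF_z(y)]=2\Big(\prod_{j:y_j\neq0}r_j\Big)|y|^{1-m}\,\gamma^{(m-2)}(z/|y|).$$
Here $r_j\asymp|y|\asymp n^{-c}$, and $\gamma^{(m-2)}(0)\neq0$ because $m$ is even. This proves part 1.

If $y'\ne y$, then $F_z(y')$ is independent of one factor of $\chi_y$, so $\mathbb E[\chi_yF_z(y')]=0$. The $\chi_y$ are orthonormal. Bessel's inequality applied to $v\cdot F_z$ proves part 2.

Each index of $B$ occurs in $L^{m-1}$ elements of $Y$, so
$$|F_z(u)-F_z(u')|^2\le m\,n^{-2c}L^{m-1}|u_B-u_B'|^2.$$
Thus $X=n^cL^{-m/2}\operatorname{dist}(F_z,V)$ is $\sqrt{m/L}$-Lipschitz. By part 2, $\mathbb EX^2\gtrsim1$. The Poincaré inequality gives $\operatorname{Var}X\le m/L$, so $\mathbb EX\gtrsim1$. Gaussian concentration proves part 3, after decreasing $\eta$. ∎

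## Appendix B: Proofs of Theorem 3.1 and Corollary 3.3

### B.1 Lower Bound in Model Size

This bound holds even if the learner knows $f$.

*Claim.* Suppose the covariance of $f$ on some $M\ge200N$ points is at least $\tau I$. Then with probability at least $1/2$, every $g$ in a given class of pseudo-dimension at most $N$ has total squared error at least $\tau M/40$ on those points.

On those points write $f=f'+\sqrt\tau\,\xi$, with $\xi$ standard Gaussian and independent of $f'$. Condition on $f'$. By Sauer's lemma, the class produces at most $(eM/N)^N\le e^{0.04M}$ vectors $(\mathbf 1\{g>f'\})$.

Fix one such vector. At each point, independently and with probability above $0.3$, we have $|\xi|\ge1/2$ with $f$ on the opposite side of $f'$ from $g$. The squared error there is at least $\tau/4$. By Hoeffding's inequality, fewer than $M/10$ such points occur with probability at most $e^{-0.08M}$. A union bound proves the claim.

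Suppose $c\ge0$, and use Section A.3 with $L=\lceil(200N)^{1/m}\rceil$. With probability at least $1/2$, the vector $x'=x_{B^c}$ satisfies $1\le|x'|^2\le2\mathbb E|x|^2$. For such $x'$, the Gaussian $z=u\cdot x'$ lies in $[-\eta n^{-c},\eta n^{-c}]$ with probability $\gtrsim n^{-c}$, independently of $u_B$.

By Lemma A.2(2) and (4), the covariance of $f$ on $x'+Y$ is $\gtrsim n^{-3c}I$. Apply the claim for each $x'$, and integrate using (5). The loss is
$$\gtrsim L^{-\bar bm}\,n^{-3c}\,L^m\gtrsim N^{1-\bar b-O(1/m)}.$$
Since $m$ is arbitrary, it is at least $N^{1-\beta-o(1)}$.

Suppose $c<0$, and use the points $e_1+r_je_j$ with $200N<j\le400N$. Each has mass $\gtrsim N^{-b}$. The linear part of $\phi_u$ in (4) gives covariance $\gtrsim N^{-2c}I$. The claim gives loss $\gtrsim N^{1-a}$.

### B.2 Lower Bound in Sample Size

The posterior mean minimizes the loss among all predictors. Given the training inputs, it lies in a fixed linear space of dimension at most $D$. For $b\le1$, Section B.1 therefore gives loss at least $D^{-o(1)}$.

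Let $b>1$, and write $\Phi(x)$ for the function $u\mapsto\phi_u(x)$ in Gaussian $L^2$ space. By (4), the posterior variance at $x$ is at least
$$2^{-H}\operatorname{dist}^2\big(\Phi(x),\operatorname{span}_d\Phi(x^d)\big).$$

If $c\ge0$, take $L=\lceil(2D)^{1/(bm)}\rceil$ and $x=e_1+y$ with $y\in Y$. With probability at least $1/2$, no training input contains all the active coordinates of $y$. In that case $\chi_y\mathbf 1\{|u_1|\le\eta n^{-c}\}$ is orthogonal to every $\Phi(x^d)$.

This function has squared norm $\asymp n^{-c}$. By Lemma A.2(1), its inner product with $\Phi(x)$ has magnitude $\gtrsim n^{-2c}$. The squared distance is thus $\gtrsim n^{-3c}$. There are $L^m$ such patterns, each of mass $\gtrsim L^{-bm}$, so the loss is $\gtrsim D^{-(b-1)/b-O(1/m)}$.

If $c<0$, take $x=e_1+r_je_j$ with $j>(2D)^{1/b}$. Coordinate $j$ is unseen with probability at least $1/2$, and the test function $u_j$ then gives squared distance at least $r_j^2$. Summing over $j$ gives loss $\gtrsim D^{-(a-1)/b}$.

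### B.3 Upper Bound and Spectrum

Let $b>1$ and $n=\min\{N,D^{1/b}\}^{1-\epsilon}$. Store the observed labels of the patterns of height at most $n$, and predict zero elsewhere. By Lemma A.1, this class has dimension at most $N$, and the loss is at most
$$\mathbb E[|x|^2;\Pi(x)>n]+\mathbb E|x|^2\,e^{-Dn^{-b-o(1)}}\le n^{1-\beta+o(1)}.\tag{6}$$
Letting $\epsilon\to0$ completes Theorem 3.1.

Let $\sigma_k$ be the eigenvalues of $K_H$ and $S(k)=\sum_{i>k}\sigma_i$. This tail is the least mean squared distance from $f$ to a fixed $k$-dimensional space. Section B.1 and Lemma A.1 give $S(k)=k^{1-\beta+o(1)}$. Corollary 3.3 follows from
$$k\sigma_{2k}\le S(k),\qquad k^{1+\epsilon}\sigma_k\ge S(k)-S(k^{1+\epsilon})=(1-o(1))S(k).\qquad∎$$

## Appendix C: Proof of Theorem 3.2

Here $1<b\le3$ and $c\ge0$, and all neurons include the bias. Let $T=\mathbb E\,\phi_u\otimes\phi_u$ on $L^2(\mu)$, and let $\mathcal H$ be the corresponding reproducing kernel Hilbert space. Its kernel is $\tilde x\cdot\tilde x'+|\tilde x||\tilde x'|\omega(\rho)$, where $\rho$ is the cosine between $\tilde x$ and $\tilde x'$. Recall that
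$$\langle f,(T+\kappa)^{-1}f\rangle=\min_{g\in\mathcal H}\ \|g\|_{\mathcal H}^2+\kappa^{-1}\|f-g\|^2.\tag{7}$$

Put $\Lambda=\log(1/\kappa)$. By Lemma A.1, we can fix $A\ge1$ so that $\mathcal X=\{x:\Pi(x)\le\kappa^{-A}\}$ satisfies $\mathbb E[|x|^2;x\notin\mathcal X]\le\kappa^{10}$. Patterns in $\mathcal X$ have $o(\Lambda)$ active coordinates, so $|\tilde x|^2\le\Lambda$ there.

The *prefixes* of $x$ are the patterns $x_{\le k}$ with $k\ge1$. For a pattern $h$, let $d(h)$ be the amplitude of its last active coordinate, and let $h^-$ be $h$ with that coordinate erased. Call a function $f$ *regular* if
$$|f(0)|\le\Lambda,\qquad |f(h)-f(h^-)|\le\Lambda d(h)\ \text{ for all }h\in\mathcal X,\qquad \|f\mathbf 1_{\mathcal X^c}\|^2\le\kappa.$$

**Lemma C.1 (Uniform Leverage Bound).** *Uniformly over regular $f$, $\langle f,(T+\kappa)^{-1}f\rangle\le\kappa^{-1/b-o(1)}$.*

*Proof.* We interpolate $f$ along the tree of prefixes.

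*Step 1: bump functions.* For $Q$ a power of two, let
$$k_Q(x,x')=|\tilde x||\tilde x'|\,Q^{-1}\sum_{q=Q}^{2Q-1}\rho^{2q}.$$
By (3), the kernel of $\mathcal H$ dominates a constant multiple of $\sum_QQ^{-3/2}k_Q$. Hence
$$\Big\|\sum_Qg_Q\Big\|_{\mathcal H}^2\lesssim\sum_QQ^{3/2}\|g_Q\|_{k_Q}^2.\tag{8}$$
For $h\in\mathcal X$, let $Q(h)$ be the least power of two that is at least $\Lambda^4/d(h)^2$. Set $\Gamma_h=k_{Q(h)}(\cdot,h)/|\tilde h|^2$, so that $\Gamma_h(h)=1$.

For $x\in\mathcal X$, keeping only the terms of Lagrange's identity that involve the constant coordinate gives $1-\rho^2\ge|x-h|^2/\Lambda^2$. So
$$0\le\Gamma_h(x)\le(1+|x-h|)\,e^{-\Lambda^2|x-h|^2/d(h)^2}\le2.$$
If $h$ is not a prefix of $x$, then $|x-h|\ge d(h)$ and $\Gamma_h(x)\le\Lambda e^{-\Lambda^2}$. This is *negligible*, meaning smaller than every power of $\kappa$.

The map $v\mapsto|v|(v/|v|)^{\otimes2q}$ is $\sqrt{2q}$-Lipschitz, because $1-\rho^{2q}\le2q(1-\rho)$. Hence $\Gamma_h$ is $3\Lambda^2/d(h)$-Lipschitz.

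*Step 2: coefficients.* Define recursively $t_h=f(h)-\sum_{h'}t_{h'}\Gamma_{h'}(h)$, where the sum is over the proper prefixes of $h$.

Fix $x\in\mathcal X$ with active indices $1=j_1<\dots<j_m$ and prefixes $h_1,\dots,h_m$. Put
$$d_i=d(h_i),\qquad R_i=f-\sum_{l\le i}t_{h_l}\Gamma_{h_l},\qquad \nu_i=\max_{l>i}|R_i(h_l)|,$$
and let $E_i=\max\{\Lambda^2,\nu_0/d_1,\dots,\nu_i/d_{i+1}\}$ for $i<m$. Regularity gives $E_0=\Lambda^2$. For $i\ge1$ we have $R_i(h_i)=0$ and $|t_{h_i}|\le\nu_{i-1}\le E_{i-1}d_i$.

There are two bounds on $\nu_i$. Since $\Gamma_{h_i}\le2$, we have $\nu_i\le3\nu_{i-1}$. Alternatively, move from $h_i$ to $h_l$ one coordinate at a time. By regularity and the Lipschitz bound, each of the at most $\Lambda$ steps changes $R_i$ by at most $d_{i+1}(\Lambda+3\Lambda^3E_{i-1})$. Together these give
$$E_i\le E_{i-1}\min\{3d_i/d_{i+1},\ 4\Lambda^4\}.$$

If $s$ of the steps have $j_{i+1}\ge2j_i$, then $\Pi(x)\ge2^{s(s+1)/2}$, so $s=O(\sqrt\Lambda)$. Every other step has $d_i/d_{i+1}\le2^c$. Since $m=o(\Lambda)$,
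$$E_{m-1}\le\Lambda^2(3\cdot2^c)^{m}(4\Lambda^4)^{O(\sqrt\Lambda)}=\kappa^{-o(1)}.$$
So, uniformly, $|t_h|\le\kappa^{-o(1)}d(h)$ and $\nu_i\le\kappa^{-o(1)}d_{i+1}$.

*Step 3: truncation.* Let $\mathcal S=\{h:\Pi(h)^{-b}d(h)^3\ge\kappa\}$. This subset of $\mathcal X$ contains $\pm e_1$, is closed under prefixes, and has size $\kappa^{-O(1)}$. Take $g=\sum_{h\in\mathcal S}t_h\Gamma_h$.

Of two distinct patterns, at least one is not a prefix of the other. Bumps with the same $Q$ therefore have negligible $k_Q$-inner products, and each has $k_Q$-norm at most one. By (8),
$$\|g\|_{\mathcal H}^2\lesssim\sum_{h\in\mathcal S}Q(h)^{3/2}t_h^2\le\kappa^{-o(1)}\sum_{h\in\mathcal S}d(h)^{-1}.$$

For $x\in\mathcal X$, let $h_i$ be its last prefix in $\mathcal S$. Up to a negligible term, $f(x)-g(x)=R_i(x)$. This vanishes if $h_i=x$, and otherwise has magnitude at most $\kappa^{-o(1)}d(h_{i+1})$. A given $h$ is a prefix of $x$ with probability at most $\Pi(h)^{-b}$. Outside $\mathcal X$, use regularity and $g(x)^2\le4|x|^2\|g\|_{\mathcal H}^2$.

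Substituting into (7), for every $1/b<\vartheta<1$,
$$\langle f,(T+\kappa)^{-1}f\rangle\le\kappa^{-o(1)}\sum_h\frac1{d(h)}\min\Big\{1,\frac{d(h)^3}{\kappa\,\Pi(h)^{b}}\Big\}\le\kappa^{-\vartheta-o(1)}\sum_h\frac{d(h)^{3\vartheta-1}}{\Pi(h)^{b\vartheta}}.$$
Since $b\le3$ and $d(h)\le1$, the numerator is at most one. The sum is finite by Lemma A.1. Let $\vartheta\downarrow1/b$. ∎

**Proof of the theorem.** By Gaussian tails and Markov's inequality, the teacher and each neuron are regular with probability $1-O(\kappa^9)$. Their norms have bounded fourth moments, so the irregular event contributes $O(\kappa^4)$ to the expected squared norm. In particular, the teacher satisfies $\mathbb E\langle f,(T+\kappa)^{-1}f\rangle\le\kappa^{-1/b-o(1)}$.

*Sampling the neurons.* Let $T_N=N^{-1}\sum_i\phi_{u^i}\otimes\phi_{u^i}$. Apply (F1) to $(T+\kappa)^{-1/2}\phi_{u^i}\mathbf 1_{\rm regular}$, using Lemma C.1 and $N\ge\kappa^{-1/(b(1-\epsilon))}$. With probability $1-\kappa^4$,
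$$T\preceq2T_N+\tfrac14(T+\kappa)+\tfrac14\kappa,\qquad\text{so}\qquad T+\kappa\preceq3(T_N+\kappa).$$
Let $\theta^*$ minimize $\mathcal R(\theta)=\|f-f_\theta\|^2+\kappa|\theta|^2$. On this event,
$$\mathcal R(\theta^*)=\kappa\langle f,(T_N+\kappa)^{-1}f\rangle\le3\kappa\langle f,(T+\kappa)^{-1}f\rangle.$$

*Sampling the data.* Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second moments of $v(x)=N^{-1/2}(\phi_{u^i}(\tilde x))_i$. By Jensen's inequality and (2), every moment of $|v|$, taken over both neurons and input, is bounded uniformly in $N$. Truncating at $|v|^2\le\kappa^{-\epsilon/2}$ thus removes trace at most $\kappa/2$ from $\Sigma$, with probability $1-O(\kappa^4)$. Since $D\ge\kappa^{-1/(1-\epsilon)}$, (F1) gives $\Sigma\preceq2\hat\Sigma+\kappa$ with probability $1-O(\kappa^4)$.

Let $\hat{\mathcal R}$ be the training objective, $\hat\theta$ its minimizer, and $\Delta=\hat\theta-\theta^*$. Then
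$$\Delta^\top\Sigma\Delta\le2\Delta^\top(\hat\Sigma+\kappa)\Delta=2\big(\hat{\mathcal R}(\theta^*)-\hat{\mathcal R}(\hat\theta)\big)\le2\hat{\mathcal R}(\theta^*).$$
The mean of $\hat{\mathcal R}(\theta^*)$ over the sample is $\mathcal R(\theta^*)$. The good events therefore contribute at most $\kappa^{1-1/b-o(1)}$ to the loss.

Finally, $\kappa|\hat\theta|^2\le D^{-1}\sum_df(x^d)^2$ always holds, so $\mathbb E\|f-f_{\hat\theta}\|^4\lesssim\kappa^{-2}$. By Cauchy–Schwarz, the bad events contribute $O(\kappa)$. ∎

## Appendix D: Proof of Theorem 4.1

### D.1 Lower Bound on the Approximation Error

By (1), $\mathcal A(N)\gtrsim N^{1-a}$ for all parameters. It remains to treat the strip $0<c<1/2$.

**Lemma D.1 (Every Neuron Is Far from the Others).** *Let $0<c<1/2$ and $\epsilon>0$. Uniformly over subspaces $V\subset L^2(\mu)$ of dimension at most $N$,*
$$\mathbb P_u\big(\operatorname{dist}^2(\psi_u,V)<N^{1-\bar b-\epsilon}\big)=O(N^{-2}).$$

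*Proof.* Use Section A.3 with $L=\lceil(2N)^{1/m}\rceil$, and write $x'=x_{B^c}$. We first show that, with probability $1-O(N^{-2})$ over $u_{B^c}$, enough inputs lie near the kink:
$$\mathbb P_{x'}\big(|u\cdot x'|\le\eta n^{-c}\big)\ge N^{-O(1/m)-o(1)}.\tag{9}$$

Since $c<1/2$, we can fix $0<\zeta<\min\{b,1/2\}$ with $\frac12+c(1+\zeta)(1+2\zeta)<1$. Define scales by $k_{t+1}=k_t^{1+\zeta}$ and $k_{t_*}=n/2$, choosing $t_*=O(\log\log N)$ so that
$$(\log N)^{1+2\zeta}\le k_0\le(\log N)^{(1+2\zeta)(1+\zeta)}.$$
Put $h_t=k_t^{-c}$ and $s=\lceil8\sqrt{\log N}/h_0\rceil$. By the choice of $\zeta$, $s\le(\log N)^{1-\Omega(1)}$. Divide $[-h_t,h_t]$ into $\lceil2k_t^{c\zeta}\rceil$ equal cells, each of length at most $h_{t+1}$.

With probability $1-O(N^{-2})$, the weights have the following three properties.

1. $\sum_{j\notin B}\lambda_ju_j^2\le8\log N$. This follows from $\mathbb E\exp(\frac14\sum_j\lambda_ju_j^2)<\infty$.
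2. At least $s$ indices $j\in(k_0/2,k_0]$ satisfy $h_0/2\le r_j|u_j|\le h_0$. Each does so with probability bounded below, and $s=o(k_0)$, so failure has probability $e^{-\Omega(k_0)}$.
3. For each $t\le t_*$, every cell of $[-h_t,h_t]$ contains $r_ju_j$ for some $j\in(k_t,2k_t]$. A given cell is missed with probability at most $\exp(-\Omega(k_t^{1-\zeta}))$. Since $k_0^{1-\zeta}\ge(\log N)^{1+\Omega(1)}$, a union bound suffices.

Fix such weights. Select $s$ indices from property 2, and one index per cell from property 3. The windows are disjoint and avoid $B$. Now reveal $x'$ in stages, and follow the partial sum of $u\cdot x'$.

- By Chebyshev's inequality, the unselected coordinates give a sum of magnitude at most $4\sqrt{\log N}$ with probability at least $1/2$.
- Some assignment of the $s$ coarse coordinates brings the sum into $[-h_0,h_0]$: step toward zero until that interval is reached, and leave the rest inactive. This assignment has probability at least $(k_0^{-b}/2)^s=N^{-o(1)}$.
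- At stage $t$, the sum lies in a cell of $[-h_t,h_t]$. Set that cell's coordinate to $-r_j$, and the other selected coordinates of the stage to zero. The new sum lies in $[-h_{t+1},h_{t+1}]$. Since $c\zeta<b$, this has probability at least $\frac14(2k_t)^{-b}$.

The final sum has magnitude at most $(n/2)^{-c(1+\zeta)}\le\eta n^{-c}$. Since $\prod_{t\le t_*}k_t\le n^{(1+\zeta)/\zeta}=N^{O(1/m)}$, we obtain (9).

For each $x'$, the restrictions of $V$ to $x'+Y$ form a subspace of dimension at most $L^m/2$. Apply Lemma A.2(3) with $z=u\cdot x'$, using the independent weights $u_B$. By Fubini's theorem and Markov's inequality, with probability $1-2e^{-\eta L}$ its conclusion holds on at least half of the mass in (9). Then (5) gives
$$\operatorname{dist}^2(\psi_u,V)\gtrsim N^{-O(1/m)-o(1)}\,L^{-\bar bm}\,n^{-2c}L^m=N^{1-\bar b-O(1/m)-o(1)}.$$
Take $m$ large. ∎

Let $G$ be the Gram matrix of the $\psi_{u^i}$. When $G$ is invertible, $1/(G^{-1})_{ii}$ is the squared distance from $\psi_{u^i}$ to the span of the others. By Lemma D.1 and a union bound, the event $\Omega$ that $G$ is invertible with $\max_i(G^{-1})_{ii}\le N^{\bar b-1+\epsilon}$ has probability $1-o(1)$.

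Put $v_j=(u^i_j)_{i\le N}$. Odd and even functions are orthogonal in $L^2(\mu)$. So on $\Omega$, for every $\theta$,
$$\Big\|x_j-\sum_i\theta_i\phi_{u^i}\Big\|^2\ge\lambda_j(1-\theta\cdot v_j)^2+\theta^\top G\theta\ge\frac1{j^a+v_j^\top G^{-1}v_j}.$$
Replacing any $u^i$ by $-u^i$ preserves $G$, $\Omega$ and the law of the weights. Averaging over these signs removes the off-diagonal terms, so $\mathbb E[v_j^\top G^{-1}v_j;\Omega]\le N^{\bar b+\epsilon}$. By Cauchy–Schwarz,
$$\mathcal A(N)\ge\mathbb P(\Omega)^2\sum_j\frac1{j^a+N^{\bar b+\epsilon}}\gtrsim N^{-(\bar b+\epsilon)(a-1)/a}.$$

### D.2 Upper Bound on the Approximation Error

**Lemma D.2 (Cancelling the Even Parts).** *Let $u^1,\dots,u^n$ be i.i.d. with independent symmetric coordinates of variances $\tau_j^2\ge1/4$. Suppose the $u_j/\tau_j$ are uniformly sub-Gaussian and $\tau_j=1$ for $j>J$. Let $W\subset L^2(\mu)$ be a fixed subspace, suppose $J,\dim W\le n^{1-\epsilon}$, and put $\delta^2=\mathbb E\operatorname{dist}^2(\psi_u,W)$. Then*
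$$\mathbb E\sum_j\operatorname{dist}^2(x_j,V_n)\lesssim J^{1-a}+\frac{J\delta^2\log n}{n}.$$

*Proof.* Let $\Xi$ be the $n\times J$ matrix with rows $\xi_i=(u^i_j/\tau_j)_{j\le J}$. Let $Q$ be the orthogonal projector on $\mathbb R^n$ with kernel $\{\theta:\sum_i\theta_i\psi_{u^i}\perp W\}$. Its rank is at most $d=\lceil n^{1-\epsilon}\rceil$.

By (F2), sub-Gaussian tails and union bounds, the following event $\Omega$ has probability $1-O(n^{-a})$:

- $\Xi^\top\Xi\succeq nI/2$;
- every entry of $\Xi$ has square at most $C\log n$;
- every submatrix of $d$ rows has squared operator norm at most $n^{1-\epsilon/2}$.

Both $Q$ and $\Omega$ are invariant under sign changes of the $u^i$. Condition on the weights up to these signs. Then $Q\Xi=\sum_i(Qe_i)\xi_i^\top$ is a Rademacher series.

On $\Omega$, its variance parameter is at most $n^{1-\epsilon/2}$. Indeed, $|\xi_i|^2\le CJ\log n$, and the weights in $\sum_iQ_{ii}\xi_i\xi_i^\top$ lie in $[0,1]$ with sum at most $d$. By (F3), $\|Q\Xi\|_{\rm op}^2\le n/4$ except with superpolynomially small probability. Hence $M=\Xi^\top(I-Q)\Xi\succeq nI/4$.

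Set $\Theta=(I-Q)\Xi M^{-1}\operatorname{diag}(1/\tau_j)$, so that $\|\Theta\|_{\rm op}^2\le16/n$. Let $R:\mathbb R^n\to L^2(\mu)$ send $e_i$ to the component of $\psi_{u^i}$ orthogonal to $W$. For $j\le J$,
$$\sum_i\Theta_{ij}\phi_{u^i}=x_j+\sum_i\Theta_{ij}\,u^i\cdot x_{>J}+R\Theta e_j.$$
The middle terms have total squared norm at most $\frac{16}n\sum_i\|u^i\cdot x_{>J}\|^2$, whose mean is $O(J^{1-a})$.

The last terms have total squared norm at most $64n^{-2}\|R(I-Q)\Xi\|_{\rm HS}^2$. Since $R$ is also sign invariant, on $\Omega$ we have
$$\mathbb E_{\rm signs}\|R(I-Q)\Xi\|_{\rm HS}^2=\sum_i|\xi_i|^2\|R(I-Q)e_i\|^2\le CJ\log n\,\|R\|_{\rm HS}^2.$$
Also $\mathbb E\|R\|_{\rm HS}^2=n\delta^2$. For $j>J$, and on the exceptional events, use the zero predictor. ∎

We apply the lemma in three cases, rounding $J$ to an integer.

**Case $b\le1$.** Take $W=0$ and $J=N^{1/a}$. Then $\mathcal A(N)\lesssim N^{-(a-1)/a}\log N$.

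**Case $b>1$.** Let $W$ consist of the functions supported on patterns of height at most $k=N^{1-2\epsilon}$. Lemma A.1 gives $\dim W\le N^{1-\epsilon}$ and $\delta^2\le k^{1-\beta+o(1)}$. With $J=k^{\beta/a}$ we get
$$\mathcal A(N)\le N^{-\beta(a-1)/a+O(\epsilon)}.$$
These two cases match the lower bounds whenever $c<1/2$.

**Case $c\ge1/2$.** Let $k=\lceil\epsilon\log N\rceil$. Call $u$ *quiet* if
$$3\sqrt k\le|u_1|\le3\sqrt k+1\qquad\text{and}\qquad|u_j|\le1\quad(2\le j\le k).$$
For large $N$ this has probability at least $e^{-5k}$. So there are at least $n=\lfloor N^{1-6\epsilon}\rfloor$ quiet neurons, except with superpolynomially small probability. The first $n$ of them are i.i.d., and their law satisfies the hypotheses of Lemma D.2 with $J=n^{1-\epsilon}$.

Since $\sum_{j=2}^kr_j\le2\sqrt k$, a quiet neuron has $\operatorname{sign}(u_1)\,x_1\,(u\cdot x_{\le k})\ge\sqrt k$. With $Z=u\cdot x_{>k}$, it follows that
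$$\big|\psi_u(x)-\operatorname{sign}(u_1)\,x_1\,(u\cdot x)\big|\le2|Z|\,\mathbf 1\{|Z|>\sqrt k\}.$$
Since $kr_{k+1}^2\le1$, (2) gives, for each fixed $t>0$,
$$\mathbb E\,e^{t\sqrt kZ}=\mathbb E\,e^{t^2k|x_{>k}|^2/2}=e^{o(k)}.$$
Thus $\mathbb P(|Z|>\sqrt k)\le2e^{-tk+o(k)}$ for every $t$, which is smaller than any power of $N$. Also $\mathbb EZ^4=O(1)$.

Taking $W=\operatorname{span}\{x_1x_j:j\le J\}$ therefore gives $\delta^2\lesssim J^{1-a}$. Lemma D.2 yields $\mathcal A(N)\le N^{1-a+O(\epsilon)}$.

### D.3 The Joint Law

Let $\mathcal B(D)$ be the loss of the posterior mean of $w\cdot x$. No rule does better, and projecting the posterior mean onto $V_N$ is an admissible rule. Hence
$$\max\{\mathcal A(N),\mathcal B(D)\}\le\ell_{\rm RF}(N,D)\le\mathcal A(N)+\mathcal B(D).$$
It remains to show $\mathcal B(D)=D^{-(a-1)/\bar b+o(1)}$, the rate given in [1].

By (1), $\mathcal B(D)\gtrsim D^{1-a}$. The unseen coordinates give $\mathcal B(D)\ge\sum_j\lambda_j(1-p_j)^D\gtrsim D^{-(a-1)/b}$.

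For the upper bound, put $J=\lfloor D^{(1-\epsilon)/\bar b}\rfloor$ and $z=(x_j/\sqrt{\lambda_j})_{j\le J}$. By sign symmetry, $\mathbb E[zz^\top;|z|^2\le4J^{\bar b}]$ is diagonal. Its diagonal entries are at least $1/2$, because $\mathbb E[|z|^2\mid x_j\ne0]\le2J^{\bar b}$.

By (F1), $\sum_dz^d(z^d)^\top\succeq DI/8$ with probability $1-D^{-a}$. On that event, least squares on $z$ recovers $w\cdot x_{\le J}$ with squared error at most $\frac8D\sum_d(w\cdot x^d_{>J})^2$. Predicting zero otherwise gives $\mathcal B(D)\lesssim J^{1-a}$. ∎

## Appendix E: Proof of Proposition 6.1

The lower bound is $\mathcal B(D)$. With augmentation, the constraints force the even part of the predictor to vanish on the sample, and minimum norm makes it vanish identically. What remains is the linear minimum-norm interpolant, which is the posterior mean. This proves case 2.

For case 1, we have $b>1$ and $2c\le1-1/b$. Work in Gaussian $L^2$ space, with $\Phi(x)$ as in Section B.2. Let $P$ project onto the span of the $\Phi(x^d)$, and let $P_{\rm lin}$ project onto the closed span of the $u_j$. The interpolant of $x_j$ is $\langle\Phi(x),Pu_j\rangle$, so the loss equals
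$$\mathbb E\|P_{\rm lin}(I-P)\Phi(x)\|^2.$$
This is at most $2\mathbb E[|x|^2;x\text{ unseen}]$. For $c\le0$, (6) finishes the proof.

Let $c>0$. Given the training inputs, the loss is at most $2\mathbb E|x|^2$, so we may discard events of probability $O(D^{-a})$. Put $J=\lfloor D^{1/b-\epsilon}\rfloor$. Call a sample *common* if $x_{>J}=0$, and *rare* otherwise. We may assume that:

- at least $D/2$ samples are common, including $\pm e_1$ and $\pm(e_1+r_je_j)$ for every $2\le j\le J$;
- every sample has $|x|^2\le D^\epsilon$, and all its active indices are at most $D^{O(1)}$.

**Reduction to a rank bound.** Let $P_0$ project onto the span of the common samples' features. Let $E$ be conditional expectation given $u_{\le J}$, so that $P_0E=P_0$. Since $\Phi(x)-\Phi(-x)=2u\cdot x$, the range of $P_0$ contains $u_1,\dots,u_J$.

The residual $\varrho_x=(I-P_0)\Phi(x_{\le J})$ therefore satisfies $E\varrho_x=\varrho_x$ and $P_{\rm lin}\varrho_x=0$. The common samples are i.i.d. copies of $x_{\le J}$. Applying (F1), with truncation justified by (2), we may assume $\mathbb E_x\,\varrho_x\otimes\varrho_x\preceq D^{-1+2\epsilon}E$.

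Now $(I-P)\Phi(x_{\le J})=\varrho_x-(P-P_0)\varrho_x$, and $\|\Phi(x)-\Phi(x_{\le J})\|\le2|x_{>J}|$. So the loss given the training inputs is
$$\lesssim J^{1-a}+\mathbb E_x\|(P-P_0)\varrho_x\|^2\le J^{1-a}+D^{-1+2\epsilon}\|E(P-P_0)\|_{\rm HS}^2.\tag{10}$$

**The rank bound.** List the samples up to sign as $y_l$. Their first coordinates are $\pm1$, so Lagrange's identity gives $1-\rho^2\ge D^{-O(1)}$ for each pair. For some $q=D^{O(1)}$, the matrix $(\rho_{ll'}^{2q})$ then has off-diagonal entries at most $1/(2D)$. By (3), the Gram matrix of the functions $|u\cdot y_l|$ is at least $D^{-O(1)}I$.

A unit vector $v$ in the range of $P-P_0$ is thus a linear function of $u$ plus $\sum_lt_l|u\cdot y_l|$, with $\sum_l|t_l|\le D^{O(1)}$. We have $Ev=(I-P_0)Ev$, and $(I-P_0)E$ annihilates the linear part and the common terms. Hence
$$Ev=(I-P_0)\sum_{y_l\text{ rare}}t_l\,\Psi\big(u\cdot(y_l)_{\le J},\,|(y_l)_{>J}|\big),\qquad\Psi(z,s)=\mathbb E|z+sG|.$$

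From $\partial_s\Psi=2\gamma(z/s)$ we get $|(s\partial_s)^k\Psi|\le C_ks$ for $k\ge1$. Here $\log s$ ranges over an interval of length $O(\log D)$. Cut it into pieces of length $D^{-\epsilon}$, and Taylor expand in $\log s$ to a large fixed order on each. Up to a uniform error below any prescribed power of $D$, all the functions $\Psi(\cdot,s)$ then lie in one space of dimension at most $D^{2\epsilon}$.

Let $M$ be the number of distinct truncations $x^d_{\le J}$ among the rare samples. Every $Ev$ as above lies within $1/D$ of a single space of dimension at most $MD^{2\epsilon}$. Since $P-P_0$ has rank at most $D$,
$$\|E(P-P_0)\|_{\rm HS}^2\le MD^{2\epsilon}+1.$$
A sample is rare with probability $O(J^{1-b})$, independently of its truncation. By Lemma A.1,
$$\mathbb EM\le\sum_h\min\{1,\ CDJ^{1-b}\Pi(h)^{-b}\}\le D^{1/b^2+O(\epsilon)}.$$
Now (10) bounds the loss by $D^{O(\epsilon)}\big(D^{-(a-1)/b}+D^{-1+1/b^2}\big)$. The first term dominates when $2c\le1-1/b$. ∎
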